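# The Memory Cost of Learning from Positive Data and Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the worst-case long-term memory needed to learn a finite class of languages iteratively from positive data and negative counterexamples. Conjectures are arbitrary sets, and computation within a round is unrestricted. Suppose the class has at most $2^n$ languages, examples have $\ell$ bits, and conjectures may be refuted at most $T$ times, where $n\le \ell\le 2^{n/4}$ and $n^2\le T\le 2^{cn}$ for a small constant $c$. The memory needed is $\Theta(n\ell/\log T)$ bits if every positive example is presented infinitely often, and $\Theta(n^2+n\ell/\log T)$ bits on arbitrary texts. The first formula also gives the worst-case memory needed for exact learning with $T$ membership and equivalence queries. Its lower bound holds for randomized learners and least counterexamples. As an application, learning regular expressions of size $r$ over three letters, on words of length at most $r$, with polynomially many refuted conjectures or queries takes $r^{2-o(1)}$ bits.

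## 1 Introduction

In Gold's model of learning in the limit [Gol67], a learner reads a list of the members of a language and may remember all of them. Wiehagen's *iterative* learners [Wie76] remember only their current conjecture. Angluin [Ang88] gave the learner a teacher who answers membership, subset and equivalence queries.

Jain and Kinber [JK07] combined these models. Their **NCIt**-learner is iterative, reads positive data, and gets a negative counterexample whenever its conjecture is not a subset of the target. They showed that such learners identify every indexed family. They also showed that these learners are stronger than iterative learners given all negative data. In this qualitative sense, counterexamples make up for the lack of memory.

An iterative learner can, however, store any finite amount of data by padding its conjecture, and the learners of [JK07] do store examples. So the question of *how much* memory counterexamples replace is left open. Can a learner that is corrected a moderate number of times keep little more than a grammar? Or must it keep a collection of examples, however cleverly it questions its teacher?

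For passive learners, a question of this kind was answered by Raz [Raz16]: learning $n$-bit parities from random examples takes $\Omega(n^2)$ bits or exponentially many examples. This was extended to many other classes [KRT17, GRT18, BOY18]. Recent preprints give optimal bounds for noisy labels [LPN26] and for quantum memory [QM26]. Such bounds carry over to equivalence queries, which random examples can simulate [Ang88]. They do not carry over to membership or subset queries, with which a parity is learned in $n$ queries and $O(n)$ bits.

Memory–query tradeoffs are known for convex optimization and feasibility problems, where each query is a candidate solution [MSSV22, YB26]. Bounded memory has also been studied for language generation from positive data [KMSV26, FPP+26]. We know of no earlier lower bound of the product form $\log(\text{class size})\times(\text{example length})$, even up to logarithmic factors, for learners that may ask arbitrary membership or subset queries.

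In this paper we find the worst-case tradeoff for finite classes. Call a round an *error* if the conjecture is refuted in it, either by a counterexample or by the positive datum. Take $2^n$ languages, $\ell$-bit examples and $T$ errors, in the range stated in the abstract. The memory needed is
$$\Theta\!\left(\frac{n\ell}{\log T}\right)\ \text{ on fat texts},\qquad \Theta\!\left(n^2+\frac{n\ell}{\log T}\right)\ \text{ on arbitrary texts}.$$
A text is *fat* if it repeats every example infinitely often. The familiar halving strategy stores $O(n)$ examples, that is, $O(n\ell)$ bits. Thus polynomially many corrections save at most a logarithmic factor in the worst case. For $\ell=n$ and arbitrary texts, even $2^{cn}$ corrections save only a constant factor.

The paper is organized as follows. Section 2 defines the model and states the main theorem. Section 3 proves the upper bounds. The learner there builds on the halving strategy [BF72, Lit88] and on the method of Bshouty, Goldman, Hancock and Matar [BGHM96] for trading equivalence queries for membership queries.

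Section 4 contains the main lower bound, which involves all three resources of the model. To learn the graph of a linear form in $m$ variables over a field with $q$ elements from a random text, a learner needs $\Omega(m^2\log q)$ bits, or $\Omega(mq)$ counterexamples, or $q^{\Omega(m)}$ positive examples. Each of these alternatives suffices. The idea of labelling states by subspaces is due to Raz [Raz16]. The new part is the treatment of the teacher, whom we compare with an imaginary teacher that has no target and tosses coins.

Section 5 proves the additional $n^2$ term. It arises because the text does not wait while the learner questions its teacher. Several simulations in [JK07] keep a backlog of the data that arrive meanwhile, and our result shows that such storage cannot be avoided in general.

Section 6 transfers the results to Angluin's model. Section 7 applies them to regular expressions, the class singled out in the conclusion of [JK07].

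## 2 Preliminaries

### 2.1 Notation

Logarithms are to base 2. Languages are subsets of a finite, linearly ordered universe $X$. The symbol $\#\notin X$ denotes a pause in a text, or the absence of a counterexample. Constants in asymptotic notation are absolute, except in Section 7.

**Definition 1** A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. It is *fat* if every element of $L$ occurs infinitely often. A *random text* for $L\neq\emptyset$ consists of independent uniform elements of $L$.

A random text is fat with probability 1.

### 2.2 Learning with Bounded Memory

**Definition 2** (a) A *learner with $S$ bits* has at most $2^S$ states, an initial state, a *conjecture* $W_v\subseteq X$ for each state $v$, and an update function $\delta$.

(b) In a *round* with target $L$, the learner in state $v$ receives the next entry $x$ of the text and a *reply* $y$. If $W_v\subseteq L$, then $y=\#$. Otherwise $y\in W_v\setminus L$, and $y$ is called a *counterexample*. The next state is $\delta(v,x,y)$.

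(c) The round is an *error* if $y\ne\#$ or $x\notin W_v\cup\{\#\}$.

(d) The learner *learns $\mathcal L$ with $T$ errors* if, for every $L\in\mathcal L$, every text for $L$ and every choice of replies, it makes at most $T$ errors and converges to a state $v$ with $W_v=L$. Learning *on fat texts* is defined in the same way, using only fat texts.

This is **NCIt**-learning, with the padded grammar as the state and its length as $S$. The conjecture $\{x\}$ acts as a membership query. Only long-term memory is charged, and computing $\delta$ is free. Learners are deterministic unless stated otherwise.

**Definition 3** $\mathrm{Mem}(n,\ell,T)$ is the least $S$ such that every class of at most $2^n$ languages, over a universe of at most $2^\ell$ elements, is learned with $T$ errors by some learner with $S$ bits. $\mathrm{FatMem}(n,\ell,T)$ is the corresponding number for fat texts.

Our main result is the following.

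**Theorem 4** *There is a constant $c>0$ such that, for all sufficiently large $n$, all $\ell$ with $n\le\ell\le2^{n/4}$, and all $T$ with $n^2\le T\le2^{cn}$,*
$$\mathrm{FatMem}(n,\ell,T)=\Theta\!\left(\frac{n\ell}{\log T}\right),\qquad \mathrm{Mem}(n,\ell,T)=\Theta\!\left(n^2+\frac{n\ell}{\log T}\right).$$

## 3 Upper Bounds

**Theorem 5** *Let $n$ be sufficiently large, $\ell\ge n$ and $n^2\le T\le2^n$. Then $\mathrm{FatMem}(n,\ell,T)=O(n\ell/\log T)$ and $\mathrm{Mem}(n,\ell,T)=O(n^2+n\ell/\log T)$.*

PROOF. Intuitively, yes/no answers are cheap to remember, since one language consistent with them encodes them all. The learner therefore asks membership queries until every possible refutation is very informative, and only then stores an example. On arbitrary texts it must also protect a set $Y$ of data that it cannot afford to miss.

Let $K=\lfloor T/n\rfloor-3$. Then $K\ge2$ and $\log K\ge(\log T)/3$. For fat texts, let $Y=\emptyset$. For arbitrary texts, let $Y$ be the union of all differences $L'\setminus L$, with $L,L'\in\mathcal L$, that have at most $T$ elements. Thus $|Y|\le2^{3n}$.

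The learner maintains a set $V\subseteq\mathcal L$ containing the target $L^*$. Initially $V=\mathcal L$. The *frequency* of an element is the fraction of the languages in $V$ that contain it.

Each round is either a *step* or *idle*. Steps are grouped into *epochs*. An epoch ends with the first step after which $|V|$ is at most half of its value at the start of the epoch. The conjecture $W$ is chosen as follows.

*Case 1: an epoch is starting.* Let $W$ consist of the elements of $Y$ of frequency greater than $1/2$.

*Case 2: not Case 1, and some element has frequency in $[1/K,1-1/K]$.* Let $W$ consist of the least such element.

*Case 3: otherwise.* Let $W$ consist of the elements of frequency greater than $1-1/K$. All other elements have frequency less than $1/K$.

Let $V_W=\{L\in V\mid W\subseteq L\}$. A round is idle if Case 3 applies, the round is not an error, and $|V_W|\ge|V|/2$. Idle rounds change nothing. In a step with datum $x$ and reply $y$, the learner does the following.

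1. If $y=\#$, replace $V$ by $V_W$. Otherwise delete from $V$ the languages containing $y$, and *record* $y$ unless Case 2 applies.
2. If (i) or (ii) below holds, record $x$ and delete from $V$ the languages lacking $x$.
   - (i) Case 3 applies, $y=\#$ and $x\notin W\cup\{\#\}$.
   - (ii) $x\in Y$ and some language left in $V$ lacks $x$.

*Number of errors.* There are at most $n+1$ epochs, and so at most $n+1$ steps in Case 1. A step in Case 2 multiplies $|V|$ by at most $1-1/K$, so there are at most $Kn$ of these. A step in Case 3 at least halves $|V|$, so there are at most $n$ of these. Hence there are at most $T$ steps, and every error is a step.

*Memory.* Call a record *long* if it is made in Case 3 by item 1 or item 2(i). A step makes at most one long record, and then divides $|V|$ by at least $K$. So there are at most $n/\log K$ long records.

Every other record lies in $Y$, and we claim that it is made in the last step of an epoch. If the first reply of the epoch is a counterexample, the epoch ends at once. Otherwise, all elements of $Y$ that had frequency greater than $1/2$ at the start of the epoch now lie in every language of $V$. An element recorded under 2(ii) therefore had frequency at most $1/2$ at the start, and recording it ends the epoch. Thus there are at most $2(n+1)$ such records.

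The state consists of the number of steps so far, the records with their kinds and step numbers, and the first language in $V$. This language gives the same yes/no answers as $L^*$ to the conjectures of all past steps. Hence the steps can be replayed from the state, which recovers $V$ and the current epoch. A long record takes $O(\ell)$ bits, and any other record takes $O(n)$ bits. This gives both memory bounds.

*Correctness.* After the last step, Case 3 applies and all rounds are idle. So $W\subseteq L^*$, and all later data lie in $W$. On a fat text this gives $W=L^*$.

On an arbitrary text, consider any $L$ in the final set $V_W$. The datum of an idle round belongs to a conjecture that is either final or was left in a step with reply $\#$. So that datum belongs to $L$. By 2(ii), a datum of a step belongs to $L$ if it belongs to $Y$.

Thus $L^*\setminus L$ has at most $T$ elements, and none of them is in $Y$. By the definition of $Y$, it is empty. Every element of $L^*$ therefore has frequency at least $|V_W|/|V|\ge1/2\ge 1/K$, and so lies in $W$. ∎

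## 4 Memory, Positive Data and Counterexamples

Let $F$ be a field with $q$ elements and let $X=F^m\times F$, with any linear order. For $s\in F^m$, put
$$L_s=\{(a,\ a\cdot s)\mid a\in F^m\}.$$
This is an $m$-dimensional subspace of $X$.

**Definition 6** A *label* is a subspace $U$ of $X$ not containing $(0,1)$. For a subspace $U$, let $f_U(s)=|U|$ if $U\subseteq L_s$, and $f_U(s)=0$ otherwise. Given a distribution $\pi$ on $F^m$, write $\|f\|=\mathbb E_{s\sim\pi}|f(s)|$. We call $\pi$ *$k$-generic* if
$$\big|\,\|f_U\|-1\,\big|\le q^{-7k}$$
for every label $U$ of dimension at most $6k$.

If $U$ is not a label, then $f_U=0$. A label $U$ lies in $L_s$ for exactly a $1/|U|$ fraction of all $s$. So the uniform distribution is $k$-generic for every $k$.

**Theorem 7** *Let $2\le k\le m/25$, let $\pi$ be $k$-generic, and suppose that*
$$S\le\frac{km}{25}\log q,\qquad P\le q^k,\qquad T\le\frac{kq}{10}.$$
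*Draw $s$ from $\pi$, and run a learner with $S$ bits for $P$ rounds on a random text for $L_s$, with least counterexamples. The probability that it receives at most $T$ counterexamples and ends with a conjecture spanning $L_s$ is at most $8\cdot(0.96)^k$.*

*This holds even if the learner is randomized and its conjectures and updates depend on the round number.*

Only negative replies are charged to $T$. The learner may ask exponentially many subset queries whose answer is positive.

For uniform $\pi$ and $k=\lfloor m/25\rfloor$, the bounds on $S$, $T$ and $\log P$ are each optimal up to a constant factor, as the following three learners show.

- Conjecturing the span of the data takes $O(m^2\log q)$ bits, $O(m)$ expected rounds and no counterexamples.
- Finding the coordinates of $s$ by singleton conjectures takes $O(m\log q)$ bits and at most $mq$ rounds and counterexamples.
- Conjecturing $\emptyset$ while waiting for each unit vector $a$ in turn takes $O(m\log q)$ bits, $mq^m$ expected rounds and no counterexamples.

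We need two lemmas, which are versions of the mixing and partition steps in [Raz16]. In both, $\pi$ is $k$-generic and $\tau=q^{-7k}$.

**Lemma 8** *Let $U$ be a random label of dimension at most $3k$ that always contains the label $Z$. Suppose $\Pr[x\in U]\le\tau$ for every $x\notin Z$. Then $\|\mathbb E_U f_U-f_Z\|\le3q^{-2k}$.*

PROOF. Let $U'$ be an independent copy of $U$. We have $f_Uf_{U'}=|U\cap U'|\,f_{U+U'}$ and $f_Uf_Z=|Z|f_U$. Moreover, $\mathbb E|U\cap U'|\le|Z|+q^{3k}\tau$. Since $\pi$ is $k$-generic,
$$\mathbb E_{s\sim\pi}(\mathbb E_Uf_U-f_Z)^2\le(1+\tau)(|Z|+q^{3k}\tau)-2(1-\tau)|Z|+(1+\tau)|Z|.$$
The right side equals $4\tau|Z|+(1+\tau)q^{3k}\tau\le6q^{-4k}$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma 9** *Give nonnegative weights $w(U)$ to the labels of dimension at most $3k$, and let $\theta>0$. These labels can be split into a remainder of weight less than $\theta$ and several groups. Each group, of total weight $\omega$, has a core $Z$ contained in all its members, such that*
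$$\omega\ge\theta\,\tau^{\dim Z}\qquad\text{and}\qquad\Big\|\sum_{U\text{ in the group}}w(U)f_U-\omega f_Z\Big\|\le3q^{-2k}\omega .$$

PROOF. Suppose the labels not yet grouped have weight $\omega_0\ge\theta$. Choose a subspace $Z$ of largest dimension such that those of them containing $Z$ have weight $\omega\ge\omega_0\tau^{\dim Z}$. The zero subspace has this property, so $Z$ exists. Make these labels a group.

By maximality, for $x\notin Z$ the members containing $x$ have weight less than $\omega_0\tau^{\dim Z+1}\le\tau\omega$. So Lemma 8 applies to the group. Repeat until the remaining weight is less than $\theta$. ∎

PROOF. (of Theorem 7) Intuitively, a label is the part of the target that the learner knows. An element outside the label belongs to the target with probability at most about $1/q$, so the teacher could nearly be replaced by a coin.

There are two difficulties. A counterexample gives information that no label expresses, and there may be far more than $q$ counterexamples. A lucky positive answer gives the learner an equation of its own choice. We deal with the first by discounting the real run at every counterexample, and with the second by counting lucky answers.

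Fix the learner's random choices. We suppress the dependence of conjectures on the round number. Add to the state a counter of the counterexamples received, and abandon the run when the counter exceeds $T$. There are now at most $2^S(T+1)$ states $u$. Let $\sigma=km/25\ge k^2$ and $\theta=q^{-3\sigma}$.

*The real run.* For a state $u$ with counter value $i$, let
$$\rho_t(u,s)=(1-1/q)^i\,\Pr[\text{the state after $t$ rounds is }u\mid s].$$
For functions of $(u,s)$, put $\|\rho\|=\sum_u\|\rho(u,\cdot)\|$. Then $\rho_{t+1}=\Phi_t\rho_t$, where $\Phi_t$ performs one round and multiplies by $1-1/q$ whenever the reply is a counterexample. The map $\Phi_t$ is linear, preserves nonnegativity and does not increase the norm.

*The imaginary run.* This run has no target. Its configurations are triples $(u,j,U)$, where $j$ counts the heads tossed so far and $U$ is a label. It starts in the initial state, with $j=0$ and $U=\{0\}$. A round has four steps.

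1. Scan $W_u$ in increasing order, skipping elements of the current $U$. For any other element $z$, toss a coin that shows heads with probability $1/q$. On heads, replace $U$ by $U+Fz$, increase $j$ by 1 and continue. On tails, end the scan with reply $y=z$. If no tails occurs, let $y=\#$.
2. Choose $a\in F^m$ uniformly. If $U$ contains a pair $(a,b)$, use this $b$. Otherwise choose $b\in F$ uniformly. Let $x=(a,b)$ and replace $U$ by $U+Fx$.
3. Update $u$ using $x$ and $y$.
4. For each pair $(u,j)$, apply Lemma 9, taking as $w(U)$ the probability that the run is now in $(u,j,U)$. Replace $U$ by the core of its group.

The run is *abandoned* as soon as $U$ stops being a label or tails occurs for the $(T+1)$-th time. It *fails* as soon as $j$ reaches $k$ or $U$ falls into a remainder in step 4. In either case it stops. The groups are defined by induction on the round number.

**Claim A.** *All cores have dimension less than $2k$. Consequently, all labels that occur have dimension at most $3k$.*

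Suppose this holds before some round. In that round the labels have dimension at most $3k$, so step 4 is defined. Suppose it produces a core $Z$ of dimension $d$, with $2k\le d\le3k$. By Lemma 9, the run reaches this step with $U\supseteq Z$ with probability at least $\theta\tau^d$.

Now follow $\dim(U\cap Z)$ along the run. It starts at 0, and step 4 never increases it. Adding a vector to $U$ increases it by at most 1, and only if that vector lies in $U+Z$. Fewer than $k$ vectors are added by heads. So, to reach $U\supseteq Z$, the datum $x$ must lie in $U+Z$ in at least $d-k\ge d/2$ rounds.

Given the past, this happens in a given round with probability at most $q^{6k-m}$, because $a$ is uniform and $\dim(U+Z)\le6k$. A union bound over the sets of $\lceil d/2\rceil$ rounds bounds the probability of reaching $U\supseteq Z$ by
$$(Pq^{6k-m})^{d/2}\le\tau^d\,q^{(21k-m)d/2}\le\tau^dq^{-4\sigma}<\theta\tau^d .$$
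Here we used $m-21k\ge4m/25$ and $d/2\ge k$. This contradiction proves Claim A.

Define
$$g_t(u,s)=\sum_{j,U}\Pr[\text{the imaginary run is in }(u,j,U)\text{ after $t$ rounds}]\;f_U(s).$$

**Claim B.** *We have $\rho_t\le g_t+\varepsilon_t$ pointwise, for some $\varepsilon_t\ge0$ with*
$$\|\varepsilon_t\|\le3tq^{-2k}+2\Pr[\text{the imaginary run fails within $t$ rounds}].$$

For $t=0$ we have $\rho_0=g_0$. For the induction step, $\rho_{t+1}\le\Phi_tg_t+\Phi_t\varepsilon_t$ and $\|\Phi_t\varepsilon_t\|\le\|\varepsilon_t\|$. By linearity, it suffices to follow, up to step 4, the action of $\Phi_t$ on the function $f_U$ of one configuration $(u,j,U)$.

Let $z_1<\dots<z_h$ be those elements of $W_u$ that are outside the span of $U$ and the smaller elements of $W_u$. Put $U_i=U+Fz_1+\dots+Fz_i$. Consider $s$ with $U\subseteq L_s$. Since $L_s$ is a subspace, the least counterexample, if there is one, is among the $z_i$. The reply $z_{i+1}$ requires $U_i\subseteq L_s$, and the reply $\#$ requires $U_h\subseteq L_s$. Hence
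$$(1-1/q)\,f_U\cdot\mathbf 1[\text{the reply is }z_{i+1}]\le q^{-i}(1-1/q)\,f_{U_i},$$
$$f_U\cdot\mathbf 1[\text{the reply is }\#]= q^{-h}f_{U_h}.$$
The coefficients on the right are the probabilities that the coins in step 1 produce these replies.

Replies for which the imaginary run is abandoned contribute nothing to the real run: either $f_{U_i}=0$, or the real run is abandoned too. If $h\ge k-j$, the replies that need at least $k-j$ heads together carry at most $q^{-(k-j)}f_{U_{k-j}}$. The norm of this function is at most twice the probability of failing in this scan. We put the contribution of these replies into $\varepsilon_{t+1}$.

For each remaining reply, and all $a$ and $b$,
$$f_{U_i}(s)\cdot\mathbf 1[a\cdot s=b]=\Pr[\text{step 2 chooses }b\mid a]\cdot f_{U_i+F(a,b)}(s).$$
So step 2 reproduces the real datum exactly. Step 3 is the same in both runs.

Finally, sum over all configurations and perform step 4. Discarding the remainders costs at most twice their probability in norm. Replacing labels by cores costs at most $3q^{-2k}$, by Lemma 9. This proves Claim B.

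*The probability of failure.* We have $(T+1)k\le k^2q\le q^\sigma$ and $2^S\le q^\sigma$. So the run falls into a remainder with probability at most
$$Pq^{2\sigma}\theta\le q^{k-\sigma}\le q^{-k}.$$
For $j$ to reach $k$, the number $H$ of heads among the first $T+k$ tosses must be at least $k$. By Markov's inequality for $2^H$, this has probability at most
$$(1+1/q)^{T+k}2^{-k}\le e^{T/q}(3/4)^k.$$

*The probability of success.* For each $u$, the conjecture $W_u$ spans $L_s$ for at most one $s$. Applying Definition 6 to a $6k$-dimensional subspace of $L_s$ gives $\pi(s)\le2q^{-6k}$. By Claim A, the successful pairs $(u,s)$ thus contribute at most $2q^{-4k}\le q^{-k}$ to $\|g_P\|$.

Let $\alpha$ be the probability in the theorem. Claim B gives
$$(1-1/q)^T\alpha\le q^{-k}+3q^{-k}+2q^{-k}+2e^{T/q}(3/4)^k\le8e^{T/q}(3/4)^k.$$
Since $(1-1/q)^{-q}\le4$ and $T/q\le k/10$, we get $\alpha\le8(4e)^{k/10}(3/4)^k\le8\cdot(0.96)^k$. ∎

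We now express this bound in terms of errors.

**Corollary 10** *Let $70\le k\le m/25$, let $\pi$ be $k$-generic, and let $1\le T\le q/8$. Suppose that a possibly randomized learner with $S$ bits makes at most $T$ errors in expectation on a random text for $L_s$, with least counterexamples, for every $s$ in the support of $\pi$. Then $S>(km/25)\log q$.*

PROOF. Draw $s$ from $\pi$. A conjecture that does not span $L_s$ either is not contained in $L_s$ or lies in a proper subspace of it. It therefore leads to an error with probability at least $1/2$. So the expected number of rounds with such a conjecture is at most $2T$.

Hence, for some $P<8T$, the conjecture after $P$ rounds spans $L_s$ with probability at least $3/4$. By Markov's inequality, there are at most $4T$ counterexamples with probability at least $3/4$. Both events hold with probability at least $1/2>8\cdot(0.96)^{70}$. Apply Theorem 7 with $4T$ in place of $T$. ∎

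**Theorem 11** *Let $n$ be sufficiently large, $n\le\ell\le2^{n/4}$ and $2\le T\le2^{n/4000}$. Then $\mathrm{FatMem}(n,\ell,T)=\Omega(n\ell/\log T)$. The bound also holds for randomized learners that receive least counterexamples and make at most $T$ errors in expectation.*

PROOF. Put
$$p=\lceil\log T\rceil+3,\qquad q=2^p,\qquad m=\lfloor\ell/p\rfloor-1,\qquad k=\lfloor n/(52p)\rfloor.$$
Then $|X|\le2^\ell$ and $70\le k\le m/25$.

Let $\pi$ be the empirical distribution of $2^n$ independent uniform elements of $F^m$. Fix a label $U$ of dimension at most $6k$. By Hoeffding's inequality, $\pi\{s\mid U\subseteq L_s\}$ differs from $1/|U|$ by more than $q^{-13k}$ with probability at most
$$2\exp(-2^{n+1}q^{-26k})\le2\exp(-2^{n/2}).$$
There are at most $2^{6k\ell}\le2^{n2^{n/4}}$ such labels. So some choice of $\pi$ is $k$-generic.

Take the class of all $L_s$ with $s$ in the support of this $\pi$. Corollary 10 gives $S>kmp/25=\Omega(n\ell/\log T)$. ∎

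## 5 Texts That Need Not Repeat Their Data

On an arbitrary text, an important datum may appear only once, before the learner has had time to find out that it is important. We show that this costs quadratic memory, even if exponentially many counterexamples are allowed.

**Theorem 12** *For all sufficiently large $n$, there is a class of at most $2^n$ languages, over a universe of at most $2^n$ elements, with the following property. Every learner that converges to the target on all texts with least counterexamples, and always receives at most $2^{n/8}-1$ counterexamples, has at least $n^2/100$ bits.*

PROOF. Let $|X|=2^{\lceil n/2\rceil}$ and $h=\lfloor n/10\rfloor$. Choose a family $\mathcal B$ of at most $2^{n/4}$ subsets of $X$ such that, on any $2h$ elements of $X$, every pattern of membership is realized by some $B\in\mathcal B$. A random family of $2^{\lfloor n/4\rfloor}$ sets lacks this property with probability at most
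$$(2|X|)^{2h}\exp(-2^{\lfloor n/4\rfloor}4^{-h})<1.$$
The class consists of the sets $B\cup\{x\}$ with $B\in\mathcal B$ and $x\notin B$.

Fix a learner as in the theorem, with $S$ bits. For a state $v$ and $B\in\mathcal B$, let $G(v,B)$ be the set of all $x\notin B$ with the following property: some finite run with target $B\cup\{x\}$ and least counterexamples presents $x$ and ends in $v$.

We first show that $|G(v,B)|\le2^{n/8}$. Start the learner in $v$ on a fixed text for $B$. Reply to each conjecture $W$ with $\min(W\setminus B)$, or with $\#$ if $W\subseteq B$.

For $x\in G(v,B)$, this correctly continues a run with target $B\cup\{x\}$ until the reply $x$ is first given. That reply must eventually be given, since otherwise we obtain a complete run in which $B\cup\{x\}$ is never conjectured. Take the $x$ for which this happens last. Its run contains at least $|G(v,B)|-1$ counterexamples, which proves the bound.

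Next, take any sequence $x_1,\dots,x_h$ in $X$, and let $D=\{x_1,\dots,x_h\}$. Present this sequence from the initial state, with least counterexamples relative to $D$. Let $v$ be the state reached.

For each $i$, some $B\in\mathcal B$ contains $D\setminus\{x_i\}$ and avoids both $x_i$ and the at most $h$ counterexamples given. The run is then also a run with least counterexamples for the target $B\cup\{x_i\}$. Hence $x_i\in G(v,B)$.

Thus all entries of all sequences leading to $v$ lie in $\bigcup_B G(v,B)$, which has at most $2^{3n/8}$ elements. Counting sequences gives $2^S\,2^{3nh/8}\ge2^{nh/2}$. So $S\ge nh/8\ge n^2/100$. ∎

PROOF. (of Theorem 4) Take $c=1/4000$. Theorem 5 gives the upper bounds. Theorems 11 and 12, together with $\mathrm{Mem}\ge\mathrm{FatMem}$, give the lower bounds. ∎

## 6 Comparison with Learning from Queries

In Angluin's model [Ang88] there is no text. An equivalence query about a set $W$ is answered with "yes" or with an element of the symmetric difference of $W$ and the target. The learner must halt with the target, whichever counterexamples it is given. We allow queries about arbitrary subsets of $X$, and charge for the memory kept between queries.

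**Corollary 13** *In the range of Theorem 4, the worst-case memory needed for exact learning with at most $T$ membership and equivalence queries is $\Theta(n\ell/\log T)$. The same holds if subset queries are also allowed.*

PROOF. A query learner yields a learner in the sense of Definition 2, with the same states. It asks a membership or subset query by making the corresponding conjecture for one round. It asks an equivalence query by holding the conjecture until an error occurs. On halting, it holds its output forever. Each query causes at most one error, so Theorem 11 gives the lower bound.

For the upper bound, use the learner of Theorem 5 without Case 1. Case 2 is a membership query. In Case 3, ask an equivalence query, record the counterexample, and keep the languages that agree with the target on it. This divides $|V|$ by at least $K$. There are at most $Kn+n+1\le T$ queries, and the state is encoded as before. ∎

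**Remark 14** The lower bound fails if both subset and superset queries are allowed. Using only their yes/no answers, binary search finds an element on which the target differs from the majority vote of $V$, or shows that there is none. This gives a decision tree of depth $O(n\ell)$. After queries with forced answers are removed, the tree has fewer than $2^{n+1}$ nodes. So $n+1$ bits suffice.

## 7 Results Related to Regular Expressions

Deterministic finite automata can be learned from membership and equivalence queries with data structures of size linear in the automaton, apart from the counterexample being processed [IHS14]. We show that regular expressions behave differently, without any computational assumption.

Let $\Sigma=\{0,1,2\}$. Let $\mathrm{Reg}_r$ consist of the languages of regular expressions over $\Sigma$ with at most $r$ symbols, restricted to words of length at most $r$.

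**Theorem 15** *Fix an integer $C\ge3$. The class $\mathrm{Reg}_r$ can be learned with $r^C$ errors using $O(r^2)$ bits. Learning it with $r^C$ errors requires $\Omega(r^2/\log^5r)$ bits, even on fat texts. Both bounds also hold for exact learning with $r^C$ membership, subset and equivalence queries.*

PROOF. For the upper bounds, apply Theorem 5 and Corollary 13 with $n=\ell=\Theta(r)$. By the simulation in Corollary 13, it suffices to prove the lower bound for fat texts.

We repeat the input, as in [PW90], so that an expression can check one parity on each copy. As in [AK95], we accept badly formed words, so that queries about them reveal nothing.

Let $p=\lceil C\log r\rceil+3$, $q=2^p$ and $m=\lfloor\gamma r/\log^3r\rfloor$, where $\gamma>0$ is a small constant depending on $C$. Regard $F^m\times F$ as a space of dimension $d=(m+1)p$ over the two-element field. Then $L_s$ is the common kernel of $p$ linear forms.

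Let $\lambda=\lceil\log(d+1)\rceil$ and $N=d\lambda$. Let $d$ of the binary blocks of length $\lambda$ stand for the unit vectors, and let the other blocks stand for zero. For $w\in\{0,1\}^N$, let $\phi(w)$ be the sum of the vectors of its $d$ blocks. The map $\phi$ is onto.

Let $A_i$ and $B_i$ be the unions of the blocks on which the $i$-th form is 0 and 1, respectively. Put $R_i=(A_i+B_iA_i^*B_i)^*$. With $\Lambda$ denoting the empty word, put
$$R_0=\Sigma^*\Big(\sum_{a\ne b}a\,\Sigma^N\,b\Big)\Sigma^*\;+\;(\Lambda+0+1)^{N-1}\,2\,\Sigma^*\;+\;(0+1)^{N+1}\Sigma^*,$$
where $a$ and $b$ range over $\Sigma$ and powers are written out. Each of these expressions has $O(N)$ symbols.

Let $D=\{(w2)^p\mid w\in\{0,1\}^N\}$. No word of $D$ matches $R_0$. Conversely, suppose that $w_12\cdots w_p2$, with all $w_i$ binary, does not match $R_0$. Then this word has period $N+1$ and $|w_1|=N$, so it lies in $D$. Hence the expression $R_0+R_12R_22\cdots R_p2$ defines
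$$L(R_0)\ \cup\ \{(w2)^p\mid w\in\{0,1\}^N,\ \phi(w)\in L_s\}.$$
Its size and the length of the words in $D$ are $O(pN)$. Both are at most $r$ when $\gamma$ is small enough and $r$ is large.

Given a learner $\mathbf M$ for $\mathrm{Reg}_r$, define a learner $\mathbf M'$ for the languages $L_s$, with the same states. It passes each datum $x$ to $\mathbf M$ as $(w2)^p$, for a fixed $w\in\phi^{-1}(x)$. Let $W$ be the current conjecture of $\mathbf M$.

*Case 1: $W$ contains a word outside $L(R_0)\cup D$.* Then $\mathbf M'$ conjectures $\emptyset$ and gives that word to $\mathbf M$ as a counterexample.

*Case 2: otherwise.* Then $\mathbf M'$ conjectures $\{\phi(w)\mid(w2)^p\in W\cap D\}$. If it receives a counterexample, it passes on a corresponding word of $W$. Otherwise it passes on $\#$.

These replies are valid for $\mathbf M$, and every error of $\mathbf M'$ is an error of $\mathbf M$. Every finite run extends to a run on a fat text, so $\mathbf M'$ makes at most $r^C$ errors. Corollary 10, with uniform $\pi$ and $k=\lfloor m/25\rfloor$, gives $S=\Omega(m^2p)=\Omega(r^2/\log^5r)$. ∎

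## 8 Conclusion

Negative counterexamples let iterative learners identify every indexed family [JK07], but in the worst case they save little memory. In the range of Theorem 4, a learner allowed $T$ errors needs room for about $n/\log T$ examples, however it encodes them and whatever it conjectures. If the data need not recur, a further term of order $n^2$ appears.

These bounds concern the hardest class for given $n$, $\ell$ and $T$. We have not characterized the memory needed by an individual class, and our upper bounds ignore computation time. It would also be interesting to close the polylogarithmic gap for regular expressions.
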